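# Exact Deep Computation in Non-Competitive Chemical Reaction Networks with Polynomially Many Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-competitive chemical reaction networks (CRNs) reach the same output whatever their reaction rates. Vasic, Chalk, Luchsinger, Khurshid and Soloveichik showed how to translate ReLU neural networks into such CRNs. Their translation can need a number of products exponential in the depth of the network, and they left the scaling of this number open. We determine it, up to polynomial factors, in the discrete (stochastic) model. Every integer-valued ReLU network with Lipschitz constant $L$ is computed exactly, on molecular counts up to $N$, by a feed-forward non-competitive CRN with a number of reactions polynomial in the network size and $\log N$. Each input molecule causes at most $L$ times a polynomial number of products, and the factor $L$ is unavoidable. Outside its input layer the construction uses only dimerizations $2S\to\cdots$. We prove that these are necessary: for a 1-Lipschitz network of depth $d$, every non-competitive bimolecular CRN with $h$ dimerizations must produce or consume $\Omega(2^{d-h})$ molecules per input molecule, however many other reactions it has.

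**Significance.** A chemical program is practical only if it is short and uses little material. The known stoichiometric implementation of deep neural networks is short, but its use of material can grow exponentially with depth. We show that this growth can be removed with no loss of accuracy. The method relies on the fact that molecules are indivisible, which is usually treated as a source of error.

---

A chemical controller pays for its computation in molecules. Every product of every reaction is made from some supply of fuel, so a chemical reaction network (CRN) with a short description may still be impossible to run.

This difficulty arises in rate-independent computation, where the output is fixed by stoichiometry alone [2]. Vasic et al. [1] introduced *non-competitive* CRNs as a design discipline for such computation. They translated binary-weight ReLU (BReLU) networks into these CRNs with one bimolecular reaction per node. Each value is stored as the difference between the amounts of two species, and both amounts can grow from layer to layer while their difference stays small. They noted that their optimized reactions can have exponentially many products, and named the scaling of this number as an important open question.

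One limit is immediate. If an additional input molecule can change the output by $L$, then it must cause at least $L$ molecules to be produced or consumed. We show that when molecules are counted individually, this is the only limit up to polynomial factors.

In the first part of the paper we develop a way of programming with dimerizations, which divide a count by two and round down. The main module computes the maximum of two counts without consuming its output. This is impossible for real concentrations [3] and for unbounded counts [4, 5]. For counts up to $N$ we do it with $O(\log^2N)$ reactions, none of which fires more than twice per input molecule.

In the second part we apply this module to neural networks. We rewrite any efficiently computable Lipschitz function so that no intermediate quantity is much steeper than the function itself. This gives the main theorem, and an equivalence between Lipschitz BReLU networks and feed-forward non-competitive CRNs with few products.

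In the last part we prove that rounding is essential. Without enough dimerizations the exponential cost remains, even with feedback, catalysts and any number of other reactions. It also remains in the continuous model, so our positive results concern the discrete model only.

## 1. Chemical Reaction Networks

We use the discrete model treated in the appendix of [1]. A *state* gives a nonnegative integer count for each species. Let $\rho(S,R)$ be the number of copies of species $S$ among the reactants of reaction $R$. Let $\mathbf M$ be the stoichiometry matrix, so that $\mathbf M_{S,R}$ is the net change of $S$ in $R$.

Reaction $R$ can fire in state $\mathbf a$ if $\mathbf a(S)\ge\rho(S,R)$ for all $S$. A state is *static* if no reaction can fire. A *path* is a sequence of firings, and its *flux vector* records how often each reaction fires.

Following [1], a CRN is *non-competitive* if a species decreased by one reaction is a reactant of no other. It is *feed-forward* if its reactions can be ordered so that no product of a reaction is a reactant of an earlier one. It is *composable* if its output species are never reactants. We call a CRN *bimolecular* if each reaction has at most two reactants. A *dimerization* is a reaction whose reactants are two copies of one species.

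If a non-competitive CRN can reach a static state, then all maximal paths are finite and have the same flux vector (SI Appendix A). Everything below is therefore independent of reaction rates.

Write $[N]=\{0,1,\dots,N\}$, with $N\ge1$. Fix distinct input species $X_1,\dots,X_k$ and output species $Y^+,Y^-$, and a static state $\mathbf c$ called the *initial context*. The CRN *computes* $f:[N]^k\to\mathbb Z$ if, after $x_i$ copies of each $X_i$ are added to $\mathbf c$, it reaches a static state $\mathbf b$ with
$$\mathbf b(Y^+)-\mathbf b(Y^-)=f(x).$$
Let $\mathbf u_x$ be the flux vector of this computation. A path for $x$ is also a path for $x+e_i$. Hence $\mathbf u_{x+e_i}-\mathbf u_x$ is nonnegative, and it is the flux caused by adding one more $X_i$ to the static state.

The number of products of a single reaction can always be reduced by splitting the reaction into a cascade. We therefore count the whole cascade.

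**Definition 1.** *Turnover.* Let $|R|$ be the number of reactants and products of $R$, with multiplicity, and let $T(x)=\sum_R|R|\,\mathbf u_x(R)$. The *turnover* of the CRN is the maximum of $T(x+e_i)-T(x)$ over all $x,x+e_i\in[N]^k$.

Suppose the turnover is $\tau$. Then every reaction that is ever used has at most $\tau$ products. A whole computation makes at most $\tau\sum_ix_i$ products, whether the inputs arrive together or one at a time. Moreover $f$ is *$\tau$-Lipschitz*, meaning that $|f(x+e_i)-f(x)|\le\tau$ throughout $[N]^k$.

## 2. Programming CRN Computation by Rounding

### A. Halving circuits

**Definition 2.** *Halving circuits.* A halving circuit is a sequence of *gates*, each a function on $[N]^k$ of the form $\lfloor A/2\rfloor$. Here $A$ is a *signal*: an integer constant of either sign, plus a nonnegative integer combination of the inputs $x_i$ and earlier gates.

Signals are nondecreasing. Rounding up is also available, since $\lceil A/2\rceil=\lfloor(A+1)/2\rfloor$. The *slope* of a nondecreasing function $A$ is the largest value of $A(x+e_i)-A(x)$. If a real-valued function has slope at most an integer $\Lambda$, then so do its floor and its ceiling.

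**Lemma 1.** *Suppose a halving circuit with $n$ gates has signals $A^+,A^-$ with $A^+-A^-=f$. Suppose these two signals and all gates have slope at most $\Lambda\ge1$. Then $f$ is computed by a feed-forward, composable, non-competitive CRN with $k$ unimolecular reactions, $n$ dimerizations and turnover at most $5(n+1)\Lambda$. Its initial context has at most one molecule of each non-output species.*

*Proof.* Give each input the reaction $X_i\to\cdots$. Give each gate $g=\lfloor A_g/2\rfloor$ a species $S_g$ and the reaction $2S_g\to\cdots$. If an input or gate has coefficient $a$ in $A_g$, its reaction produces $a$ copies of $S_g$. Its coefficients in $A^\pm$ give its products $Y^\pm$ in the same way. The initial context has $A_g(0)\bmod2$ copies of $S_g$ and $\max(\pm f(0),0)$ copies of $Y^\pm$.

Fire the reactions to exhaustion in circuit order. By induction, $S_g$ receives $A_g(x)-A_g(0)$ molecules, and its reaction fires
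$$\left\lfloor\frac{A_g(x)-A_g(0)+(A_g(0)\bmod 2)}2\right\rfloor=g(x)-g(0)$$
times. The final state is static and has output $f(x)$.

An additional input molecule is itself consumed once. It causes at most $2\Lambda$ copies of each $S_g$ to be consumed and at most $2\Lambda+1$ to be produced. It also produces at most $2\Lambda$ output molecules. The total is at most $1+n(4\Lambda+1)+2\Lambda\le5(n+1)\Lambda$. ∎

### B. Composable maximum and minimum

Repeated averaging with upward rounding performs a comparison. Averaging $A$ with $U$ many times leaves $U+1$ if $A>U$, and $U$ otherwise. We use this to find a maximum one binary digit at a time.

**Lemma 2.** *Let $A,B$ be signals of slope at most $\Lambda$ whose values lie in a common set of $2^e$ consecutive integers. Then $\max(A,B)$ and $\min(A,B)$ become signals after adding $O(e^2)$ gates, each of slope at most $2\Lambda$.*

*Proof.* Subtract a constant so that the values lie in $[0,2^e)$. Let $C$ be the desired maximum or minimum; its slope is at most $\Lambda$. Put $A_\ell=\lfloor A/2^\ell\rfloor$, and define $B_\ell$ and $C_\ell$ likewise. The signals $A_\ell$ and $B_\ell$ come from repeated halving. We construct $C_\ell$ for decreasing $\ell$, starting from $C_e=0$.

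Let $U=2C_{\ell+1}$. It has slope at most $2\Lambda$ and values in $[0,2^e)$. Set $V_0=A_\ell$ and $V_{i+1}=\lceil(V_i+U)/2\rceil$. Then
$$V_i=U+\left\lceil\frac{A_\ell-U}{2^i}\right\rceil=\left\lceil(1-2^{-i})U+2^{-i}A_\ell\right\rceil .$$
The second expression shows that $V_i$ has slope at most $2\Lambda$. Since $|A_\ell-U|<2^e$, the first gives $V_e=U+\mathbf 1[A_\ell>U]$. Construct $V'_e=U+\mathbf 1[B_\ell>U]$ in the same way.

Now $C_\ell$ is the maximum or minimum of $A_\ell$ and $B_\ell$, and it lies in $\{U,U+1\}$. It therefore equals $\lceil(V_e+V'_e)/2\rceil$ for the maximum and $\lfloor(V_e+V'_e)/2\rfloor$ for the minimum. Each of the $e$ digits uses $O(e)$ gates. ∎

### C. Subtraction on a common carrier

Signals cannot decrease, so we represent a general value by adding it to a multiple of the total input $t=x_1+\dots+x_k$. The following definition records the multiple that is needed.

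**Definition 3.** *Min-max circuits and gain.* Each node of a min-max circuit has one of three forms:

- an input $x_i$, with *gain* 1;
- an integer affine combination $c+\sum_va_vv$ of earlier nodes, with gain $\sum_v|a_v|\operatorname{gain}(v)$;
- a *comparison*, that is, the minimum or maximum of two earlier nodes, with the larger of their two gains.

**Lemma 3.** *Suppose $f$ is computed on $[N]^k$ by a min-max circuit with $G$ comparisons and all gains at most $W\ge1$. Then the hypothesis of Lemma 1 holds with $n=O(G\log^2(2WkN))$ and $\Lambda=4W$.*

*Proof.* For each node $v$ of gain $w$ we construct the two signals $v^\pm=wt\pm v$. Both are nondecreasing and their sum is $2wt$, so both have slope at most $2W$.

For an input, $t\pm x_i$ are already signals. For $v=c+\sum_ua_uu$, take
$$v^\pm=\pm c+\sum_{a_u>0}a_uu^\pm+\sum_{a_u<0}|a_u|\,u^\mp .$$
For $v=\max(u_1,u_2)$, first add multiples of $t$ to obtain the signals $wt\pm u_1$ and $wt\pm u_2$. Then
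$$v^+=\max(wt+u_1,\,wt+u_2),\qquad v^-=\min(wt-u_1,\,wt-u_2).$$
The case of a minimum is symmetric.

Each argument here has slope at most $2W$, so it varies by at most $2WkN$ on $[N]^k$. If one argument is everywhere at least the other, no gate is needed. Otherwise both lie in a common set of $4WkN+1$ consecutive integers, and Lemma 2 applies.

Finally, for the output node $v$ take $A^+=v^+$ and $A^-=wt$. ∎

## 3. ReLU Networks with Few Products

### A. CRNs simulate Lipschitz networks

A BReLU network with integer biases is already a min-max circuit. Its gain, however, can be exponential in its depth even when the function it computes is 1-Lipschitz. The next lemma replaces it by a circuit whose gain is close to the true Lipschitz constant.

We state the lemma for any function with a small Boolean circuit. Such circuits have NOT gates and binary AND and OR gates, and they read and write integers in binary. Their size includes their input and output bits.

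**Lemma 4.** *Let $f:[N]^k\to\mathbb Z$ be $L$-Lipschitz, with $L\ge1$, and have a Boolean circuit of size $s$. Put $b=\lceil\log_2(N+1)\rceil$ and $\lambda=b+\log_2(2kL)$. Then $f$ is computed exactly by a min-max circuit with $O(kb(s+k\lambda))$ comparisons and all gains $O(kb(b+kL))$.*

The proof is in SI Appendix B. It samples $f$ on grids of spacing $1,2,4,\dots$ and sums the differences between consecutive scales. At spacing $2^j$ the difference has size $O(kL2^j)$. Among $k+1$ shifted copies of the grid, one has all its cell walls at distance $\Omega(2^j/k)$ from $x$. Boolean logic performed with min, max and negation preserves this margin at any depth. Each difference can therefore be produced with little amplification.

**Theorem 1.** *Let $f:[N]^k\to\mathbb Z$ be $L$-Lipschitz, with $L\ge1$, and have a Boolean circuit of size $s$. Then $f$ is computed exactly by a feed-forward, composable, non-competitive CRN with $s^{O(1)}$ reactions and turnover $L\cdot s^{O(1)}$. Apart from one unimolecular reaction per input, every reaction is a dimerization. The initial context has at most one molecule of each non-output species.*

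*Proof.* Apply Lemmas 4, 3 and 1 in turn. They give
$$n=O\big(kb(s+k\lambda)\lambda^2\big)$$
reactions and turnover $O(nkb(b+kL))$. We have $kb\le s$. Since $|f|\le2^s$, we may assume $L\le2^{s+1}$, and then $\lambda=O(s)$. ∎

A ReLU network with rational weights and biases can be evaluated in time polynomial in its description length and $\log N$. Theorem 1 thus applies with $s$ polynomial in these two quantities, at any depth.

If the output is not an integer, we compute its floor, which is $\lceil L\rceil$-Lipschitz. Dual-rail inputs are covered by regarding $f(x^+-x^-)$ as a function of $2k$ counts. Because the turnover of any CRN is at least the Lipschitz constant of its function, the turnover in Theorem 1 is optimal up to the factor $s^{O(1)}$.

### B. Lipschitz networks simulate CRNs

Vasic et al. show that BReLU networks and a class of dimerization-free CRNs, their CheLU networks, simulate each other. That comparison counts reactions. When products are counted too, the corresponding statement is the following.

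Here *size* means description length, with integer biases, stoichiometric coefficients and initial counts written in binary.

**Theorem 2.** *Let $f_n:[N_n]^{k_n}\to\mathbb Z$ be functions with $f_n(0)=0$, where $k_n$ and $\log N_n$ are polynomially bounded in $n$. The following are equivalent.*

1. *The $f_n$ are computed by BReLU networks of polynomial size and have polynomially bounded Lipschitz constants.*
2. *The $f_n$ are computed by feed-forward non-competitive CRNs of polynomial size and polynomial turnover.*

The proof is in SI Appendix C.

## 4. Dimerization Is Necessary

The CRNs of Theorem 1 differ from the BReLU translation of [1] in two ways. They use dimerizations, and their number of reactions grows with $\log N$. Neither feature can be removed.

For integers $d\ge3$ and $m\ge1$, let $N=2^dm$. Define the *sawtooth* $f_{d,m}(x)=z_d$ by
$$z_0=x,\qquad z_i=|z_{i-1}-N/2^i|\quad(1\le i\le d).$$
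Since $|z|=\mathrm{ReLU}(z)+\mathrm{ReLU}(-z)$, this is a BReLU network with $d$ layers of two nodes. On $[0,N]$ it gives the distance to the nearest odd multiple of $m$, so it is 1-Lipschitz.

**Theorem 3.** *Every bimolecular non-competitive CRN with $h$ dimerizations that computes $f_{d,m}$ on $[N]$ satisfies*
$$\frac{T(N)}N\ \ge\ \frac1{32}\min\left(2^d,\ \frac m{2^h}\right).$$
*In particular, its turnover is at least this large.*

The proof is in SI Appendix D. The CRN may have feedback, catalysts, consumed outputs, any initial context and any number of reactions. The bound holds even on average over the input molecules.

Taking $m=2^d$ gives turnover at least $2^{d-h-5}$. Thus every CheLU network for this function has exponential turnover, as does every other bimolecular non-competitive CRN without dimerizations. Theorem 1 computes the same function with $d^{O(1)}$ reactions and turnover $d^{O(1)}$.

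For general $m$, turnover below $2^{d-5}$ requires $h>\log_2N-2d$. So the number of reactions must grow with $\log N$.

Appendix D also gives two related bounds. In the continuous model, the bound $2^{d-5}$ holds regardless of $h$. For the composable maximum, $\Omega(\log N)$ dimerizations are necessary, while Lemmas 1 and 2 use $O(\log^2N)$.

## 5. Related Work

The closest work is [1], from which we take the model, the method of firing reactions in sequence, and the question. To our knowledge, no earlier exact translation of deep ReLU networks into non-competitive CRNs bounds both the reactions and the products by a polynomial. The splitting of a network into two monotone parts, which underlies the dual-rail representation, is also studied in machine learning [6].

Chalk et al. [3] showed that composable continuous CRNs compute only superadditive functions, which excludes the maximum. Chugg et al. [4] and Severson et al. [5] characterized composable computation for discrete, unbounded inputs, where the maximum is again excluded. Our lower bound is a quantitative relative of these results: it bounds the failure of concavity in terms of the number of dimerizations. The sawtooth is the standard example for depth separation [7].

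Faul et al. [8] connected discrete non-competitive CRNs to the abelian networks of Bond and Levine [9]. Halving circuits are acyclic networks of the adders, splitters and 2-topplers of Holroyd, Levine and Winkler [10]. Those authors prove that such gates, with general topplers, express every increasing function that is linear plus periodic. They also use topplers to compute the minimum of nearby arguments, a forerunner of Lemma 2. Their theorems concern which functions can be expressed, while ours bound the size and the work per input molecule. Doty and Heckmann [11] study the weaker requirement that every execution be finite.

Several ingredients come from outside chemistry. Simulating negation with the help of the total input is reminiscent of Berkowitz's treatment of slice functions [12]. Networks built from min, max and norm-bounded linear maps approximate all Lipschitz functions [13]; Lemma 4 is an exact version on integer inputs, with polynomial size and a polynomial loss in the constant. The use of $k+1$ diagonally shifted grids is standard in computational geometry [14].

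## 6. Conclusion

With integer counts, the material needed to run a neural network non-competitively is determined by its Lipschitz constant, up to a polynomial factor. Depth carries no exponential penalty. The penalty returns when rounding is unavailable, either because there are too few dimerizations or because concentrations are real numbers.

This is a result about scaling, and the construction is far from a laboratory design. Its polynomial factors are large. It stores information in single leftover molecules, and it must wait for the last pair of each species to meet. It remains open how far the polynomial can be reduced, and whether a similar saving is possible when a few molecules may be lost.

## Supplementary Information Appendix

### A. Uniqueness of the Flux Vector

The following is a form of the least action principle [9], and slightly extends the stochastic lemma of [1].

Say that a nonnegative integer flux vector $\mathbf v$ *blocks* a state $\mathbf a$ if every reaction $R$ has a reactant $S$ with $(\mathbf a+\mathbf M\mathbf v)(S)<\rho(S,R)$. The vector $\mathbf v$ need not come from a path.

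**Lemma 5.** *In a non-competitive CRN, if $\mathbf v$ blocks $\mathbf a$, then every path from $\mathbf a$ has flux vector at most $\mathbf v$.*

*Proof.* Suppose not, and consider the first firing that exceeds $\mathbf v$, say of reaction $R$. The flux $\mathbf w$ just before it satisfies $\mathbf w\le\mathbf v$ and $\mathbf w(R)=\mathbf v(R)$. Let $S$ be the reactant of $R$ given by the definition of blocking. By non-competition, no reaction other than $R$ decreases $S$. Hence
$$(\mathbf a+\mathbf M\mathbf w)(S)\le(\mathbf a+\mathbf M\mathbf v)(S)<\rho(S,R),$$
so $R$ cannot fire, a contradiction. ∎

The flux vector of a path to a static state is blocking. So if any vector blocks $\mathbf a$, then all maximal paths from $\mathbf a$ are finite, and their common flux vector is the least blocking vector.

### B. Proof of Lemma 4

Let $K$ be the least power of two with $K\ge kL$, and let $q=k+1$. Extend $f$ to $\mathbb Z^k$ by clamping each coordinate to $[0,N]$. Then $|f(x)-f(x')|\le K\|x-x'\|_\infty$.

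**Step 1: Shifted grids.** For each scale $0\le j\le b$ and shift $0\le r\le k$, define
$$\omega=2^{j+1}q,\qquad z_i=2qx_i+2^{j+1}r,\qquad y_i=\left\lfloor\frac{z_i}{\omega}\right\rfloor=\left\lfloor\frac{x_i}{2^j}+\frac rq\right\rfloor,$$
and the *margin*
$$\mu_{j,r}(x)=\min_i\operatorname{dist}(z_i,\omega\mathbb Z).$$
Fix $j$ and $i$. As $r$ varies, the $q$ values of $z_i$ are spaced $2^{j+1}$ apart modulo $\omega$. So at most one of them is at distance less than $2^j$ from $\omega\mathbb Z$. There are $k$ coordinates and $k+1$ shifts, and therefore
$$\max_r\mu_{j,r}(x)\ge2^j\quad\text{for all }x. \tag{1}$$

Define the *samples* $F_{j,r}(x)=f(2^jy)$ for $j<b$, and $F_{b,r}(x)=f(0)$. Since $\|2^jy-x\|_\infty\le2^j$ and $\|x\|_\infty<2^b$, we have
$$F_{0,r}=f,\qquad |F_{j,r}-f|\le K2^j\quad(0\le j\le b). \tag{2}$$

**Step 2: A telescoping sum.** Let $U_j=\max_r\,(F_{j,r}+16K\mu_{j,r})$. The samples at scales $0$ and $b$ do not depend on $r$, so
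$$f=f(0)+16K\Big(\max_r\mu_{b,r}-\max_r\mu_{0,r}\Big)+\sum_{j=0}^{b-1}(U_j-U_{j+1}). \tag{3}$$
For fixed $j<b$, put $\Delta_{r,r'}=F_{j,r}-F_{j+1,r'}$. Then
$$U_j-U_{j+1}=\max_r\min_{r'}\big(\Delta_{r,r'}+16K\mu_{j,r}-16K\mu_{j+1,r'}\big), \tag{4}$$
and (2) gives $|\Delta_{r,r'}|\le3K2^j$.

The function $\Delta_{r,r'}$ can jump at cell walls, so in general it cannot be computed with small gain. Steps 3 and 4 compute it away from the walls. Step 5 shows that this suffices.

**Step 3: Boolean logic with a margin.** Let $\mu\ge0$ be a function of $x$. Say that a node $v$ *represents* a Boolean function $\beta$ *with margin* $\mu$ if, wherever $\mu>0$,
$$v\ge\mu\ \text{ when }\beta=1,\qquad v\le-\mu\ \text{ when }\beta=0.$$
Negation, minimum and maximum implement NOT, AND and OR on such nodes. They preserve the margin and do not increase the gain. A node with margin $\mu$ also has any smaller nonnegative margin.

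Fix $j$, $r$ and $i$. Since $0\le y_i\le x_i<2^b$, we have $0\le z_i<2^b\omega$. Define nodes
$$a_b=z_i,\qquad v_\ell=a_\ell-2^{\ell-1}\omega,\qquad a_{\ell-1}=\max(v_\ell,-v_\ell)\qquad(\ell=b,\dots,1).$$
Each has gain $2q$, and each is at the same distance from $\omega\mathbb Z$ as $z_i$. By induction, $0\le a_\ell\le2^\ell\omega$. This has two consequences.

- We have $\operatorname{dist}(z_i,\omega\mathbb Z)=\min(a_0,\omega-a_0)$. So $\mu_{j,r}$ is a node of gain $2q$, built with $O(kb)$ comparisons. The nodes $\pm\mu_{j,r}$ represent the Boolean constants.
- We have $|v_\ell|\ge\mu_{j,r}$. So $v_\ell$ represents $\mathbf 1[v_\ell>0]$ with margin $\mu_{j,r}$.

Where $\mu_{j,r}>0$, these signs determine $y_i$. Indeed, put $n_\ell=\lfloor a_\ell/\omega\rfloor$. Then $n_0=0$, $n_b=y_i$, and
$$n_\ell=\begin{cases}2^{\ell-1}+n_{\ell-1}&\text{if }v_\ell>0,\\ 2^{\ell-1}-1-n_{\ell-1}&\text{if }v_\ell<0.\end{cases}$$
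So the digit of $y_i$ with weight $2^{\ell-1}$ is $\mathbf 1[v_\ell>0]$, complemented once for each $\ell'>\ell$ with $v_{\ell'}<0$. All the digits are obtained with $O(b)$ Boolean gates.

Now shift the digits by $j$ places, clamp to $[0,N]$, and apply the given circuit for $f$. At scale $b$, use constants instead. This represents every bit of $F_{j,r}$ with margin $\mu_{j,r}$ and gain $2q$. It takes $O(s+kb)=O(s)$ comparisons for each pair $(j,r)$.

**Step 4: From bits to numbers.** Fix $j<b$ and shifts $r,r'$, and define $e$ by $2^e=8K2^j$. The integer $\Delta_{r,r'}+4K2^j$ lies in $[0,2^e)$. Arithmetic modulo $2^e$, using $O(e)$ further comparisons, gives nodes $g_0,\dots,g_{e-1}$ that represent its bits. They have gain $2q$ and margin $\min(\mu_{j,r},\mu_{j+1,r'})$. Define
$$\widetilde\Delta_{r,r'}=-4K2^j+\sum_{\ell=0}^{e-1}\min\Big(2^\ell,\ \max\big(0,\ \lceil2^{\ell-j+1}\rceil\,g_\ell\big)\Big).$$
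This node has three properties.

- It satisfies $|\widetilde\Delta_{r,r'}|\le4K2^j$ everywhere.
- It equals $\Delta_{r,r'}$ wherever both margins are at least $2^{j-1}$. There $\lceil2^{\ell-j+1}\rceil|g_\ell|\ge2^\ell$, so the $\ell$th summand is $2^\ell$ times the $\ell$th bit.
- Its gain is at most $2q\sum_{\ell<e}\lceil2^{\ell-j+1}\rceil\le2q(j+16K)$.

**Step 5: Small margins do not matter.** Fix $x$, and view the bracket in (4) as a matrix with rows $r$ and columns $r'$. Call row $r$ *bad* if $\mu_{j,r}<2^{j-1}$, and column $r'$ *bad* if $\mu_{j+1,r'}<2^{j-1}$. The following argument applies whether the matrix is formed with $\Delta$ or with $\widetilde\Delta$, because both are bounded by $4K2^j$ in absolute value.

By (1), some row has margin at least $2^j$. In every column, its entry exceeds the entry of any bad row by at least
$$16K\cdot2^{j-1}-8K2^j=0.$$
Likewise some column has margin at least $2^{j+1}$, and in every row its entry is at most the entry of any bad column. So deleting all bad rows and columns does not change the max-min.

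On the remaining entries $\widetilde\Delta=\Delta$. Hence (4) holds at every $x$ with $\widetilde\Delta$ in place of $\Delta$.

**Step 6: Size and gain.** Substitute this form of (4) into (3). The result is a min-max circuit that computes $f$ exactly.

It uses $O(s)$ comparisons for each of the $O(kb)$ pairs $(j,r)$, and $O(\lambda)$ for each of the $O(k^2b)$ triples $(j,r,r')$. Each expression (4) has gain at most $2q(b+48K)$. So all gains are at most $2q(b+1)(b+48K)=O(kb(b+kL))$. ∎

### C. Proof of Theorem 2

Assume (1). The networks can be evaluated by Boolean circuits of polynomial size, so Theorem 1 gives CRNs with polynomially many reactions and polynomial turnover. Delete the reactions that never fire on the given domain. Every remaining stoichiometric coefficient is at most the turnover, and every initial count is at most one. This proves (2).

Assume (2). The Lipschitz constants are bounded by the turnover. To evaluate the CRN, fire its reactions to exhaustion in feed-forward order; a later reaction cannot re-enable an earlier one. Suppose $R$ can fire in the state $\mathbf a$ reached at its turn. Since the CRN terminates, $R$ decreases some species, and it fires exactly
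$$1+\min_{S:\,\mathbf M_{S,R}<0}\left\lfloor\frac{\mathbf a(S)-\rho(S,R)}{-\mathbf M_{S,R}}\right\rfloor$$
times. All counts have polynomially many bits, so the $f_n$ have Boolean circuits of polynomial size.

It remains to simulate these circuits by BReLU networks. For integers $z$ and $c$,
$$\mathbf 1[z\ge c]=\mathrm{ReLU}(z-c+1)-\mathrm{ReLU}(z-c).$$
Multiplication by $2^j$ takes $j$ rounds of duplicating a node and adding the copies. These two operations extract the binary digits of the inputs, most significant first, and reassemble the output from its digits. On bits, NOT is $1-z$ and AND is $\mathrm{ReLU}(z+z'-1)$. Values pass through a layer as $\mathrm{ReLU}(z)-\mathrm{ReLU}(-z)$. All weights lie in $\{-1,0,1\}$ and the size is polynomial, which proves (1). ∎

### D. Proof of Theorem 3

We first show that every flux is concave in the input, up to a horizontal shift of $2^h$.

**Lemma 6.** *Consider a bimolecular non-competitive CRN with $h$ dimerizations, and let $D=2^h$. Let $\mathbf c$ be any state. Suppose that for each $x\in[N]$ the CRN reaches a static state from $\mathbf c+xX$, with flux vector $\mathbf u_x$. Then for each integer $x\in[D,N]$ there is a vector $\boldsymbol\sigma\ge0$ such that*
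$$\mathbf u_y\le\mathbf u_x+(y-x+D)\,\boldsymbol\sigma\qquad\text{for all integers }y\in[D,N].$$

*Proof.* For each reaction $R$, choose a reactant $S_R$ whose count in the static state for $x$ is below $\rho(S_R,R)$. Form a *relaxed* CRN that keeps only the chosen species. In it, $R$ has just $\rho(S_R,R)$ copies of $S_R$ as its reactants, and it has the same net effect on the chosen species as before. If $X$ is not chosen, the relaxed CRN ignores its input.

By non-competition, $R$ decreases no chosen species other than $S_R$. So the relaxed reactions are well defined, and the relaxed CRN is non-competitive. In each of its static states, $S_R$ has count $0$ unless $R$ is a dimerization, in which case it has count $0$ or $1$. It therefore has at most $D$ static states.

Write $\tilde{\mathbf u}_y$ for the flux vector of the relaxed CRN on input $y$, when it terminates. A vector that is blocking for the relaxed CRN is blocking for the original one. Also, $\mathbf u_x$ is blocking for the relaxed CRN on every input $y\le x$. By Lemma 5, the relaxed CRN terminates on these inputs, and
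$$\tilde{\mathbf u}_x\le\mathbf u_x,\qquad \mathbf u_y\le\tilde{\mathbf u}_y\ \text{ whenever both are defined}.$$

Two of the inputs $0,\dots,D$, say $y_1<y_2$, lead to the same relaxed static state. Put $p=y_2-y_1\le D$ and $\boldsymbol\sigma=(\tilde{\mathbf u}_{y_2}-\tilde{\mathbf u}_{y_1})/p\ge0$.

Let $y\ge y_1$. Following the path for $y_1$ on input $y$ reaches the same state as following the path for $y_2$ on input $y+p$. By induction, the relaxed CRN terminates on all inputs, and
$$\tilde{\mathbf u}_{y+p}=\tilde{\mathbf u}_y+p\boldsymbol\sigma\qquad(y\ge y_1).$$
Given $y\in[D,N]$, choose $y'\equiv x\pmod p$ with $y\le y'<y+p$. Then
$$\mathbf u_y\le\tilde{\mathbf u}_y\le\tilde{\mathbf u}_{y'}=\tilde{\mathbf u}_x+(y'-x)\boldsymbol\sigma\le\mathbf u_x+(y-x+D)\boldsymbol\sigma.\qquad∎$$

*Proof of Theorem 3.* Write $f=f_{d,m}$, $\tau=T(N)/N$ and $D=2^h$. Every input molecule changes the output by one, so $\tau\ge1$. This settles the case $D>m$. Assume from now on that $D\le m$, so that $D\le N/8$.

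Let $\gamma_R=\mathbf M_{Y^+,R}-\mathbf M_{Y^-,R}$, and put
$$P^\pm(x)=\sum_R\max(\pm\gamma_R,0)\,\mathbf u_x(R).$$
Then $f=f(0)+P^+-P^-$. Since $|\gamma_R|\le|R|$, we have $0\le P^\pm\le\tau N$.

Let $P$ be either of $P^\pm$. For each integer $x\in[N/2,N]$, Lemma 6 gives a number $\sigma_x\ge0$ with
$$P(y)\le P(x)+(y-x+D)\,\sigma_x\qquad(D\le y\le N).$$
Taking $y=D$ gives $\sigma_x\le P(x)/(x-2D)\le4\tau$.

Let $Q(y)$ be the minimum of the right-hand sides over these $x$. Then $Q$ is concave with slopes in $[0,4\tau]$, and
$$P\le Q\le P+4\tau D\quad\text{on the integers of }[N/2,N]. \tag{5}$$
Call the two resulting functions $Q^+$ and $Q^-$.

For $2^{d-1}<j<2^d$ and any function $H$, write
$$\delta_jH=2H(jm)-H((j-1)m)-H((j+1)m).$$
Concavity gives $\delta_jQ^\pm\ge0$, and telescoping gives $\sum_j\delta_jQ^+\le4\tau m$. For even $j$ the sawtooth has a peak at $jm$, so (5) gives
$$2m=\delta_jf=\delta_jP^+-\delta_jP^-\le\delta_jQ^++16\tau D .$$

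If $\tau>m/(16D)$, the theorem holds. Otherwise $\delta_jQ^+\ge m$ for each of the $2^{d-2}-1\ge2^{d-3}$ even values of $j$. Then $4\tau m\ge2^{d-3}m$, that is, $\tau\ge2^d/32$. ∎

**The continuous model.** Suppose a continuous non-competitive CRN reaches a static state with output $f_{d,m}(x)$ for every real $x\in[0,N]$. Lemma 1 of [1] states that a finite path to a static state applies every reaction at least as much as any other path from the same initial state.

For $0<\theta<1$, scale the paths for inputs $x$ and $y$ by $\theta$ and $1-\theta$ and run them in succession. This is a path for input $\theta x+(1-\theta)y$, so every flux is concave in the input, as in [3]. The functions $P^\pm$ are then concave, nonnegative and nondecreasing, with slopes at most $2\tau$ on $[N/2,N]$. The last two paragraphs of the proof apply with $Q^\pm=P^\pm$ and no error term, giving $\tau\ge2^d/32$.

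**The composable maximum.** Let $N$ be even. Suppose a bimolecular non-competitive CRN computes $\max(x_1,x_2)$ on $[N]^2$ as the count of a single species that is never a reactant. Fix $x_2=N/2$. The output $P(x_1)$ is a constant plus a nonnegative combination of fluxes.

If $D=2^h<N/4$, apply Lemma 6 at $x=N/2$. The equality $P(D)=P(N/2)$ forces $\sigma_x=0$. Then $P(N)\le P(N/2)$, which is false. Hence $h\ge\log_2N-2$.
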